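\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathrm{T}}

\title{Degrees of freedom for estimated factors\\ by block bidiagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Removing estimated latent factors from a data matrix uses up degrees of freedom, and tests based on the residuals must account for them. Perry and Pillai found an asymptotic formula for this cost. Their proof draws on central limit theorems for sample eigenvalues and eigenvectors, and on an additional assumption that supplies the required rate of convergence. We give a short, elementary proof that needs neither. After a rotation, the first few rows of the data matrix are nearly deterministic, and the leading singular vectors are nearly geometric sequences. One Taylor expansion then gives the formula, with a smaller error term than the original. The only input from random matrix theory is the standard bound on the norm of a Gaussian matrix.
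\end{abstract}

\section{Introduction}

The AGEMAP study \cite{Zahn} recorded the activity of thousands of genes in a few dozen mice, with the aim of learning which genes change with age. Perry and Pillai \cite{PP} observed that two latent factors account for about half of the residual variation in the data they examined. Removing these factors makes the tests more powerful. The factors are fitted to the same data, however, so each variance estimate needs a correction. The main theorem of \cite{PP} gives the size of that correction, and it is the subject of this paper.

\subsection{The problem}

The theorem concerns the $n\times m$ response matrix
\[
Y=\sqrt n\,UDV^\T+E .
\]
The matrices $U$ and $V=[v_1\cdots v_r]$ have $r$ orthonormal columns, $D^2=\operatorname{diag}(\mu_1,\dots,\mu_r)$ with $\mu_1\ge\dots\ge\mu_r$, and $E$ has independent standard normal entries. We hold $r$ and $D$ fixed and let $n/m\to c\in(0,\infty)$. Let $\hat Y$ consist of the leading $\hat r$ terms of the singular value decomposition of $Y$. The degrees of freedom in the direction $s\in\mathbb R^m$ are
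\[
\df(s)=n-\E\|(Y-\hat Y)s\|^2/\|s\|^2 .
\]
Put
\[
\gamma=\frac mn,\qquad w_k=\frac{(v_k^\T s)^2}{\|s\|^2},\qquad w=\sum_{k=1}^r w_k,
\]
and
\begin{equation}\label{eq:dfk}
\df_k(s)=n\Big(1-\frac{\gamma}{\mu_k}-\frac{\gamma}{\mu_k^2}\Big)w_k+\Big(1+\frac1{\mu_k}\Big)^2(1-w_k).
\end{equation}
Theorem 3.4 of \cite{PP} states that
\begin{equation}\label{eq:PP}
\df(s)=\sum_{k=1}^r\df_k(s)+o\big(n^{1/2}w+n^{-1/2}\big).
\end{equation}
Its hypotheses are that $\hat r=r$, that $\mu_1>\dots>\mu_r>c^{-1/2}$, that $n/m=c+o(n^{-1/2})$, and that ``Assumption A1'' holds. The last of these requires the leading sample eigenvalues, and the inner products between the sample and true loadings, to be within $o(n^{-1/2})$ of their asymptotic values in $L^1$.

The difficulty in \eqref{eq:PP} is that certain means must be found to accuracy $o(n^{-1/2})$, although the underlying random variables fluctuate on the scale $n^{-1/2}$. Assumption A1 takes this accuracy as given (see Remark~\ref{rem:A1}).

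\subsection{Previous work}

Two lines of work bear on the problem.
\begin{itemize}
\item The threshold $c^{-1/2}$ is the phase transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}. Limits, deviation bounds and central limit theorems above the threshold were obtained, for this model or close relatives, by Paul \cite{Paul}, Onatski \cite{Onatski}, Benaych-Georges and Nadakuditi \cite{BGN} and Ding \cite{Ding}. These arguments derive an equation for the outlying eigenvalues in terms of the resolvent of the noise, and evaluate it using the limiting spectral law. The proof in \cite{PP} invokes Onatski's theorems. A limit in distribution does not by itself control a mean, so this route needs moment estimates as well.

\item The reduction of a Gaussian matrix to tridiagonal or bidiagonal form goes back to Trotter \cite{Trotter} and Silverstein \cite{Silverstein}; see also Dumitriu and Edelman \cite{DE02}. The work closest to ours is that of Bloemendal and Vir\'ag \cite{BV1,BV2}, who used bidiagonal and banded forms to study spiked Wishart matrices near the threshold. Our Lemma~\ref{lem:reduce} is a variant of their construction. Expanding a bidiagonal model about a deterministic one is an idea used in \cite{DE05} for large-$\beta$ asymptotics. Deterministic limits of the tridiagonal coefficients of spiked matrices appear in \cite{DT}. The geometric eigenvector of a tridiagonal Toeplitz matrix with a modified corner entry is classical.
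\end{itemize}

\subsection{Our contribution}

We prove \eqref{eq:PP} with the smaller error $O\{(w+1/n)\log n\}$. The proof does not use Assumption A1, a rate for $n/m$, or distinctness of the $\mu_k$.

The idea is to perform only $O(\log n)$ steps of block bidiagonalization and to replace the resulting blocks by constants. The leading singular vectors of the new matrix can be written down, and they barely meet the part that remains random. The replacement error is independent of the new matrix and nearly centered. It therefore affects means only at order $(\log n)/n$.

We need no limiting spectral law, Stieltjes transform or central limit theorem, and no lemma from \cite{PP}. Beyond standard linear algebra we use one fact \cite[Theorem II.13]{DS}: for an $n\times m$ matrix $E$ with independent standard normal entries,
\begin{equation}\label{eq:norm}
\Prob\big(\|E\|>\sqrt n+\sqrt m+t\big)\le e^{-t^2/2},\qquad t\ge0 .
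\end{equation}

Section~\ref{S:reduction} carries out the reduction, Section~\ref{S:df} computes the degrees of freedom, and Section~\ref{S:discussion} comments on the scope of the method. Two routine lemmas are proved in the Appendix.

Throughout, $X=Y/\sqrt n$ and $Z=E/\sqrt n$. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values. We take $n$ large. Implied constants are nonrandom and do not depend on $n$, $U$, $V$ or $s$.

\section{Reduction to Block Bidiagonal Case}\label{S:reduction}

In this section $r\ge1$, the $\mu_k$ are any nonnegative numbers, and $\ell\le\sqrt n$ is a positive integer. Let $\mathcal W(d)$ be the Wishart law of $G^\T G$, where $G$ is a $d\times r$ standard normal matrix.

\begin{lemma}\label{lem:reduce}
There are random orthogonal matrices $O_1$ and $O_2$, the first $r$ columns of $O_2$ being $V$, such that
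\[
B:=O_1XO_2=
\left[\begin{array}{cccc|c}
S_1&T_1&&&\\
&S_2&\ddots&&\\
&&\ddots&T_{\ell-1}&\\
&&&S_\ell&[\,T_\ell\ \ 0\,]\\ \hline
&&&&W
\end{array}\right].
\]
The blocks $S_j$ and $T_j$ are $r\times r$ and positive semidefinite, they are jointly independent of $W$, and
\[
S_1^2=(XV)^\T XV,\qquad nS_j^2\sim\mathcal W\big(n-(j-1)r\big)\ \ (j\ge2),\qquad nT_j^2\sim\mathcal W(m-jr).
\]
\end{lemma}

\begin{proof}
Complete $V$ to an orthonormal basis of $\mathbb R^m$. In this basis the first $r$ columns of $X$ are $XV$. The other columns are independent of them and have independent $N(0,1/n)$ entries.

By the polar decomposition, an orthogonal map of the rows, depending only on $XV$, turns $XV$ into $S_1$ followed by zeros. This map leaves the conditional law of the other $m-r$ columns unchanged. Next, an orthogonal map of those columns, depending only on their first $r$ rows, turns these rows into $[\,T_1\ \ 0\,]$. The remaining $(n-r)\times(m-r)$ corner again has independent $N(0,1/n)$ entries, and is independent of $(S_1,T_1)$. Repeat on that corner until $\ell$ rounds are complete. The later maps do not alter the blocks already produced.
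\end{proof}

Let $\bar B$ be obtained from $B$ by keeping $W$ and replacing the other blocks with
\[
\bar S_1=(I+D^2)^{1/2},\qquad \bar S_j=I\ \ (j\ge2),\qquad \bar T_j=\sqrt\gamma\,I .
\]

\begin{lemma}\label{lem:freeze}
The matrix $\Delta=B-\bar B$ is independent of $\bar B$, and
\[
\E\|\Delta\|^2=O(\ell/n),\qquad \|\E\Delta\|=O(\ell/n).
\]
\end{lemma}

\begin{proof}
Independence holds because $\bar B$ is a function of $W$, while $\Delta$ is a function of the other blocks.

Let $R$ be one of those $2\ell$ blocks, and put $\delta=R-\bar R$ and $H=R^2-\bar R^2$. Each entry of $H$ has mean $O(\ell/n)$ and variance $O(1/n)$. For the Wishart blocks this is immediate. For $S_1$ it follows by expanding $S_1^2=(UD+ZV)^\T(UD+ZV)$. Hence $\E\|H\|_F^2=O(1/n)$.

Since $H=R\delta+\delta\bar R$ and $R$ is positive semidefinite,
\[
\|\delta\|_F\|H\|_F\ge\tr(\delta H)\ge\min(1,\sqrt\gamma)\,\|\delta\|_F^2 .
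\]
Thus $\E\|\delta\|_F^2=O(1/n)$, and summing over the blocks gives the first bound. We also have $H=\bar R\delta+\delta\bar R+\delta^2$ with $\bar R$ diagonal, so
\[
(\bar R_{ii}+\bar R_{jj})\,\E\delta_{ij}=\E(H-\delta^2)_{ij}=O(\ell/n).
\]
The norm of the block bidiagonal matrix $\E\Delta$ is at most twice the largest norm of a block. This gives the second bound.
\end{proof}

\section{Degrees of Freedom}\label{S:df}

For a matrix $A$, let $P$ be the projection onto its leading $\hat r$ left singular vectors, and set
\[
F(A)=A^\T PA .
\]
Thus $F(A)$ is the sum of the leading $\hat r$ terms in the spectral decomposition of $A^\T A$. By symmetry, the degrees of freedom are determined by the numbers
\[
\alpha_k=\E\,v_k^\T F(X)v_k,\qquad \tau=\E\tr F(X).
\]

\begin{lemma}\label{lem:exact}
For every $s\ne0$,
\begin{equation}\label{eq:exact}
\df(s)=n\sum_{k=1}^r(\alpha_k-\mu_k)w_k+\frac{n}{m-r}\Big(\tau-\sum_{k=1}^r\alpha_k\Big)(1-w).
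\end{equation}
\end{lemma}

This is a version for means of the invariance used in \cite[Lemma 3.3]{PP}. Its proof is in the Appendix.

\subsection{The Noise Case}

The reduction quickly recovers Theorem 3.2 of \cite{PP}. We include this for completeness; it is not used later.

\begin{theorem}
If $r=0$ and $\hat r$ is fixed, then $\df(s)=\hat r\,(1+\sqrt{n/m})^2+o(1)$.
\end{theorem}

\begin{proof}
By \eqref{eq:exact}, $\df(s)=\gamma^{-1}\sum_{k\le\hat r}\E\sigma_k(X)^2$. By \eqref{eq:norm}, each mean in the sum is at most $(1+\sqrt\gamma)^2+o(1)$. For the lower bound, apply Section~\ref{S:reduction} with one factor of strength zero and $\ell=\lfloor\sqrt n\rfloor$. The leading $\ell\times\ell$ corner of $\bar B\bar B^\T$ is tridiagonal Toeplitz, with eigenvalues $1+\gamma+2\sqrt\gamma\cos\{k\pi/(\ell+1)\}$. Interlacing gives $\sigma_k(X)\ge1+\sqrt\gamma-o(1)-\|\Delta\|$, and $\E\|\Delta\|\to0$.
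\end{proof}

\subsection{The Signal Case}

From now on $\hat r=r\ge1$ and $\mu_r>c^{-1/2}$. Define
\[
q_k=\frac{\sqrt\gamma}{\mu_k},\qquad
\bar\mu_k=1+\gamma+\mu_k+\frac{\gamma}{\mu_k}=(1+\sqrt\gamma)^2+\mu_k(1-q_k)^2 .
\]
The condition on $\mu_r$ says that every $q_k$ has a limit less than one. We may therefore take $\ell=O(\log n)$ with $q_k^{\ell-2}\le1/n$ for all $k$. We may also fix $\eta>0$ so small that
\[
a:=1+c^{-1/2}+2\eta\qquad\text{satisfies}\qquad \bar\mu_k\ge(a+2\eta)^2\quad\text{for all }k .
\]
Consider the event
\[
\mathcal G=\big\{\sigma_{r+1}(\bar B)\le a,\ \ \|\bar B\|\le a+\sqrt{\mu_1}\big\}.
\]
We need two deterministic lemmas. The first evaluates $F$ at $\bar B$.

\begin{lemma}\label{lem:geometric}
On $\mathcal G$, we have $\sigma_r(\bar B)\ge a+\eta$ and, for $k\le r$,
\[
F(\bar B)_{kk}=(1+\mu_k)(1-q_k^2)+O(1/n),\qquad \tr F(\bar B)=\sum_{k=1}^r\bar\mu_k+O(1/n).
\]
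\end{lemma}

\begin{proof}
Let $M=\bar B\bar B^\T$. Let $e_{j,k}\in\mathbb R^n$ be the $k$th coordinate vector of the $j$th block. Multiplying out the blocks gives
\begin{align*}
Me_{1,k}&=(1+\gamma+\mu_k)e_{1,k}+\sqrt\gamma\,e_{2,k},\\
Me_{j,k}&=(1+\gamma)e_{j,k}+\sqrt\gamma\,(e_{j-1,k}+e_{j+1,k}),\qquad 1<j<\ell .
\end{align*}
Let $p_k$ be the unit vector proportional to $\sum_{j=1}^{\ell-1}q_k^{j-1}e_{j,k}$. These $r$ vectors have disjoint supports, and $(p_k^\T e_{1,k})^2=1-q_k^2+O(1/n)$. Because
\[
\bar\mu_k=1+\gamma+\mu_k+\sqrt\gamma\,q_k=1+\gamma+\sqrt\gamma\,(q_k^{-1}+q_k),
\]
the vector $(M-\bar\mu_k)p_k$ vanishes outside blocks $\ell-1$ and $\ell$, where its entries are $O(q_k^{\ell-2})$. Thus
\begin{equation}\label{eq:residual}
\|(M-\bar\mu_k)p_k\|=O(1/n).
\end{equation}
The min--max principle on the span of the $p_k$ now gives $\sigma_r(\bar B)^2\ge\min_k\bar\mu_k-O(1/n)\ge(a+\eta)^2$.

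Let $P$ be the projection onto the leading $r$ eigenvectors of $M$, and let $Q=\sum_kp_kp_k^\T$. On the range of $I-P$, the eigenvalues of $M$ are at most $a^2$, which is bounded away from $\bar\mu_k$. So \eqref{eq:residual} yields $\|(I-P)p_k\|=O(1/n)$, and
\[
\|P-Q\|_F^2=2r-2\tr(PQ)=2\sum_k\|(I-P)p_k\|^2=O(1/n^2).
\]
Since $P-Q$ has rank at most $2r$ and $\|\bar B\|$ is bounded, we may replace $F(\bar B)=\bar B^\T P\bar B$ by $\bar B^\T Q\bar B$, at a cost of $O(1/n)$ in each entry and in the trace. The $k$th column of $\bar B$ is $\sqrt{1+\mu_k}\,e_{1,k}$, which gives the first formula. The second follows from $\tr(\bar B^\T Q\bar B)=\sum_kp_k^\T Mp_k$ and \eqref{eq:residual}.
\end{proof}

The second lemma is Taylor's formula in the presence of a spectral gap. It is standard perturbation theory \cite{Kato}, and we prove it in the Appendix.

\begin{lemma}\label{lem:taylor}
Let $\varphi(A)$ be either $\tr F(A)$ or $F(A)_{kk}$. Suppose that $\|A\|\le C_0$ and $\sigma_r(A)-\sigma_{r+1}(A)\ge\eta$. Then $\varphi$ has a derivative $L_A$ at $A$, and for every matrix $\Delta$,
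\[
|L_A(\Delta)|\le C\|\Delta\|,\qquad |\varphi(A+\Delta)-\varphi(A)-L_A(\Delta)|\le C\|\Delta\|^2,
\]
where $C$ depends only on $C_0$, $\eta$ and $r$.
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that $\hat r=r$, that $n/m\to c\in(0,\infty)$, and that $\mu_1\ge\dots\ge\mu_r>c^{-1/2}$. Then, uniformly in $s\ne0$,
\[
\df(s)=\sum_{k=1}^r\df_k(s)+O\Big\{\Big(\sum_{k=1}^r\frac{(v_k^\T s)^2}{s^\T s}+\frac1n\Big)\log n\Big\}.
\]
In particular, \eqref{eq:PP} holds.
\end{theorem}

\begin{proof}
Since $F(B)=O_2^\T F(X)O_2$, we have $\alpha_k=\E F(B)_{kk}$ and $\tau=\E\tr F(B)$. Let $\varphi$ be as in Lemma~\ref{lem:taylor}.

We first dispose of the complement of $\mathcal G$. The signal has rank $r$ and norm $\sqrt{\mu_1}$, so Weyl's inequalities give
\[
\sigma_{r+1}(\bar B)\le\|Z\|+\|\Delta\|,\qquad \|\bar B\|\le\sqrt{\mu_1}+\|Z\|+\|\Delta\| .
\]
By \eqref{eq:norm}, Lemma~\ref{lem:freeze} and Markov's inequality,
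\[
\Prob(\mathcal G^c)\le\Prob(\|Z\|>a-\eta)+\Prob(\|\Delta\|>\eta)=O(\ell/n).
\]
Moreover, $0\le\varphi(B)\le r(\sqrt{\mu_1}+\|Z\|)^2$. This bound is $O(1)$ when $\|Z\|\le a$, and by \eqref{eq:norm} its integral over $\{\|Z\|>a\}$ is exponentially small. Hence $\E[\varphi(B);\mathcal G^c]=O(\ell/n)$.

On $\mathcal G$, Lemma~\ref{lem:geometric} provides the gap needed to apply Lemma~\ref{lem:taylor} at $A=\bar B$. The event $\mathcal G$ is determined by $\bar B$, and $\Delta$ is independent of $\bar B$. So on $\mathcal G$, by Lemma~\ref{lem:freeze},
\[
\E[\varphi(B)\mid\bar B]=\varphi(\bar B)+L_{\bar B}(\E\Delta)+O(\E\|\Delta\|^2)=\varphi(\bar B)+O(\ell/n).
\]
Inserting the values from Lemma~\ref{lem:geometric} and averaging, we obtain
\begin{equation}\label{eq:means}
\alpha_k=(1+\mu_k)\Big(1-\frac{\gamma}{\mu_k^2}\Big)+O(\ell/n),\qquad \tau=\sum_{k=1}^r\bar\mu_k+O(\ell/n).
\end{equation}
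Therefore
\[
\alpha_k-\mu_k=1-\frac\gamma{\mu_k}-\frac\gamma{\mu_k^2}+O(\ell/n),\qquad
\tau-\sum_{k=1}^r\alpha_k=\gamma\sum_{k=1}^r\Big(1+\frac1{\mu_k}\Big)^2+O(\ell/n).
\]
Substitute these in \eqref{eq:exact}, and use $n/(m-r)=1/\gamma+O(1/n)$ and $1-w=1-w_k+O(w)$. The result is $\sum_k\df_k(s)+O(\ell w+\ell/n)$, and $\ell=O(\log n)$.
\end{proof}

\begin{remark}\label{rem:A1}
Write $F(X)=\sum_k\hat\mu_k\hat v_k\hat v_k^\T$ and $\hat\rho_{kl}=\hat v_k^\T v_l$. Assumption A1 asks that $\E|\hat\mu_k-\bar\mu_k|$ and $\E|\hat\rho_{kl}-\bar\rho_{kl}|$ be $o(n^{-1/2})$, where $\bar\rho_{kk}^2=(1-q_k^2)/(1+\gamma/\mu_k)$ and $\bar\rho_{kl}=0$ for $k\ne l$. Since
\[
|\hat\mu_k\hat\rho_{kl}^2-\bar\mu_k\bar\rho_{kl}^2|\le|\hat\mu_k-\bar\mu_k|+2\bar\mu_k|\hat\rho_{kl}-\bar\rho_{kl}|,
\]
the assumption gives \eqref{eq:means} at once, with errors $o(n^{-1/2})$. The conditional statement in \cite{PP} thus needs only Lemma~\ref{lem:exact} and the final substitution above.

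However, A1 forces $\sqrt n(\hat\mu_k-\bar\mu_k)$ to tend to zero, in conflict with the nondegenerate normal limit of this variable \cite{Onatski}. This is why we have proved the conclusion without it. Remark 3.6 of \cite{PP} anticipates some loss of accuracy when A1 is dropped. Theorem~\ref{thm:main} shows that there is none.
\end{remark}

\section{Discussion}\label{S:discussion}

The formula \eqref{eq:dfk} comes from a single geometric sequence with ratio $q_k=\sqrt\gamma/\mu_k$. The sequence is square summable exactly when the factor is above the phase transition. Its eigenvalue is $\bar\mu_k$, and its first coordinate carries the fraction $1-q_k^2$ of its squared length. These two numbers determine both coefficients in $\df_k(s)$.

Noise of variance $\sigma^2$ is covered by rescaling, which replaces $\mu_k$ with $\mu_k/\sigma^2$. The argument does depend on the noise being normal and isotropic, through Lemma~\ref{lem:reduce}. It also depends on a spectral gap, so it does not address factors at or below the threshold, or fits with $\hat r>r\ge1$.

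\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Take $\|s\|=1$ and put $K=\E F(X)$. We have $(Y-\hat Y)^\T(Y-\hat Y)=n\{X^\T X-F(X)\}$ and $\E X^\T X=VD^2V^\T+I$. Hence
\[
\df(s)=n\,s^\T(K-VD^2V^\T)s .
\]
Let $O$ be an orthogonal matrix with $OV=VJ$, where $J$ is a diagonal matrix of signs, and put $O'=I-UU^\T+UJU^\T$. Then $O'XO^\T$ has the same law as $X$, so $OKO^\T=K$. Such matrices $O$ can flip any one $v_k$, and can act as any orthogonal map on the complement of the columns of $V$. It follows that
\[
K=\sum_{k=1}^r\alpha_kv_kv_k^\T+\beta(I-VV^\T)
\]
for a scalar $\beta$. Taking traces gives $(m-r)\beta=\tau-\sum_k\alpha_k$, and \eqref{eq:exact} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $\Gamma$ be the circle in the complex plane with diameter $[\sigma_r(A)^2-\eta^2/2,\ \sigma_1(A)^2+\eta^2/2]$. It encloses exactly the leading $r$ eigenvalues of $A^\T A$, and its distance from the spectrum is at least $\eta^2/2$. With $R=(z-A^\T A)^{-1}$, Cauchy's formula gives
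\[
F(A)=\frac1{2\pi i}\oint_\Gamma zR\,dz .
\]
Define
\[
\dot F(\Delta)=\frac1{2\pi i}\oint_\Gamma zR(A^\T\Delta+\Delta^\T A)R\,dz,
\]
so that $\|\dot F(\Delta)\|=O(\|\Delta\|)$.

Put $H=A^\T\Delta+\Delta^\T A+\Delta^\T\Delta$, and choose $\varepsilon=\varepsilon(C_0,\eta)>0$ so that $\|\Delta\|\le\varepsilon$ implies $\|H\|\le\eta^2/4$. For such $\Delta$, the same contour represents $F(A+\Delta)$, and $R'=(z-A^\T A-H)^{-1}$ has norm at most $4/\eta^2$ on it. Integrating the identity $R'=R+RHR+RHRHR'$ against $z$ gives
\[
\|F(A+\Delta)-F(A)-\dot F(\Delta)\|=O(\|\Delta\|^2).
\]
This bound also holds for $\|\Delta\|>\varepsilon$, since each of the three terms is then $O(\|\Delta\|^2)$. The claim for $F(A)_{kk}$ follows.

For the trace, note that $\dot F(\Delta)$ is the limit of the matrices $\{F(A+t\Delta)-F(A)\}/t$ as $t\to0$, so it has rank at most $2r$. The remainder therefore has rank at most $4r$. In both cases the absolute value of the trace is at most $4r$ times the norm.
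\end{proof}

\end{document}
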